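# Polynomial Time Learnability of Linear Cograph Pattern Languages by Lexicographic Search

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A linear cograph pattern is a cograph in which some vertices are variables, each of which may be replaced independently by a cograph. Shoudai, Yoshimura, Suzuki, Uchida and Miyahara proved that the languages of these patterns are polynomial time inductively inferable from positive data. In this paper we give a short proof of their theorem. We write patterns in prefix notation, and the learner outputs the lexicographically least expression that matches all examples. Firstly, we decide matching by a recursion on components. Secondly, we find the least expression one symbol at a time. Finally, we show by counting components that the least expression matching a whole pattern language defines exactly that language. The learner is consistent and conservative, and its hypotheses are minimally generalized. The earlier proof assumes infinitely many vertex labels, whereas this one works for every alphabet.

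***key words:*** *cograph pattern, inductive inference, identification by enumeration, minimal language problem, polynomial time algorithm*

## 1. Introduction

We consider the problem of identifying a graph pattern from graphs that it generates. A cograph [3] is a graph built from single vertices by disjoint unions and joins. A linear cograph pattern is a cograph some of whose vertices are variables. Its language consists of the graphs obtained by substituting cographs for the variables. These patterns were introduced by Yoshimura et al. [13]. The main result of the full version of that work, by Shoudai et al. [11, Theorem 4], is that their languages are polynomial time inductively inferable from positive data.

The proof in [11] applies a criterion of Angluin [2] and Shinohara [8]. The criterion requires finite thickness, together with polynomial time algorithms for the membership problem and the minimal language (MINL) problem. For membership, [11] introduces cotree patterns with their own substitutions, matches them by correspondence sets, and transfers the result back to graphs (Lemmas 2–6 there). For MINL, it refines a pattern in two phases and proves minimality through four claims (Lemma 7 there). That argument uses a fresh label to turn an inclusion of languages into a substitution, and so assumes that the alphabet is infinite. Infinite alphabets are also assumed in related work on unordered tree patterns [10], [12].

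In this paper we use a single learning rule: *output the lexicographically least term that matches all examples*. Consistency, conservativeness and convergence are immediate for such a rule, so no general criterion is needed. Correctness of the limit is one induction, in which we count the components of a single graph in two ways. We need no normal form for cotrees, no substitution of patterns into patterns, and no fresh label. The theorem is therefore obtained for all alphabets, including the case of unlabeled graphs, and the solution of the MINL problem becomes a corollary. We know of no earlier proof for finite alphabets. The only nontrivial result used without proof is that a maximum matching in a bipartite graph can be computed in polynomial time [5].

Several ingredients come from earlier work. Choosing the first consistent hypothesis is Gold's identification by enumeration [4]. Specializing a pattern from left to right by membership tests is Shinohara's method for string patterns [9] (see also [7]), and [11] also specializes by membership tests. Sorting the codes of subtrees is familiar from tree isomorphism testing [1]. Our Lemma 1 is the finite thickness argument of [11]. Our membership test is the bipartite matching recursion of [11], stated directly on graphs; the technique is classical for subtree isomorphism [6]. What is new is the order on terms, together with the proof that the least term does not overgeneralize (Theorem 3).

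Sect. 2 defines patterns and terms. Sect. 3 states three theorems and derives the main result from them. The first is proved in Sect. 4 and the other two in Sect. 5. Sect. 6 contains concluding remarks.

## 2. Preliminaries

Let $\Sigma$ be a nonempty alphabet, finite or infinite, whose elements are called *labels* and are encoded as binary strings. Graphs are finite, nonempty, simple and vertex-labeled, and isomorphic graphs are identified. We write $|G|$ for the number of vertices of $G$, and denote a one-vertex graph by the symbol on its vertex.

The disjoint union of $G$ and $H$ is denoted by $G\oplus H$. Their *join* $G\otimes H$ is obtained from $G\oplus H$ by adding all edges between $G$ and $H$. Both operations are associative and commutative. Throughout, $\circ$ stands for either of them.

The *$\oplus$-components* of a graph are its connected components. Its *$\otimes$-components* are the subgraphs induced on the vertex sets of the connected components of its complement. A graph with only one $\circ$-component is *$\circ$-connected*. The following facts are immediate.

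- **(F1)** A graph with $\circ$-components $G_1,\dots,G_r$ equals $G_1\circ\dots\circ G_r$. The $\circ$-components of $G\circ H$ are those of $G$ together with those of $H$.
- **(F2)** $G\otimes H$ is $\oplus$-connected, and $G\oplus H$ is $\otimes$-connected.

**Definition 1** (Cograph): A *cograph* is a graph built from single vertices by $\oplus$ and $\otimes$. The set of cographs over $\Sigma$ is denoted by $\mathcal{CG}(\Sigma)$.

Complementation exchanges $\oplus$ and $\otimes$, so this agrees with the definition by unions and complements. By (F1), (F2) and induction, the $\circ$-components of a cograph are cographs.

The variables of a linear pattern have distinct names. The names thus play no role, and we write every variable as $\ast$, where $\ast\notin\Sigma$.

**Definition 2** (Linear cograph pattern): A *linear cograph pattern*, or simply a *pattern*, is a cograph $g$ over $\Sigma\cup\{\ast\}$. An *instance* of $g$ is obtained as follows. For each vertex $v$ marked $\ast$, choose any $F_v\in\mathcal{CG}(\Sigma)$. For every other vertex $v$, let $F_v$ be $v$ itself. Take the disjoint union of all the $F_v$, and add all edges between $F_u$ and $F_v$ whenever $u$ and $v$ are adjacent in $g$. The *language* $L(g)$ is the set of instances of $g$.

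The definition gives $L(a)=\{a\}$ for $a\in\Sigma$, $L(\ast)=\mathcal{CG}(\Sigma)$, and

$$L(g_1\circ\dots\circ g_m)=\{H_1\circ\dots\circ H_m\mid H_i\in L(g_i)\text{ for all }i\}.\tag{1}$$

**Proposition 1:** If a pattern $g\neq\ast$ is $\circ$-connected, then so is every instance of $g$.

*Proof.* By (F1), $g$ is either a label or is formed from two patterns by the operation other than $\circ$. In the latter case apply (1) and (F2). □

**Definition 3** (Term): The *symbols* are the labels and $\ast$, which have arity $0$, and $\oplus_m$ and $\otimes_m$ for $m\ge2$, which have arity $m$. A *term* is a string consisting of a symbol of arity $m\ge 0$ followed by $m$ terms. A symbol of arity $0$ denotes a one-vertex pattern. If $t_1,\dots,t_m$ denote $g_1,\dots,g_m$, then $\circ_m t_1\cdots t_m$ denotes $g_1\circ\dots\circ g_m$. The language $L(t)$ of a term $t$ is that of the pattern it denotes.

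For example, $\oplus_2\,{\otimes_2}\,a\,{\ast}\,{\ast}$ denotes $(a\otimes\ast)\oplus\ast$. We order the labels by their encodings, and all symbols by

$$\text{labels}\;<\;\cdots\;<\;\oplus_4\;<\;\otimes_4\;<\;\oplus_3\;<\;\otimes_3\;<\;\oplus_2\;<\;\otimes_2\;<\;\ast .$$

Terms are ordered lexicographically, so $\ast$ is the largest term. As always in prefix notation, no term is a proper prefix of another. Hence two distinct terms with the same first symbol compare as their first differing arguments do.

## 3. Inductive Inference of Linear Cograph Pattern Languages

In this section, we define the learning model and the learner, and summarize the results. We use the strong form of the model [2], [8], in which the learner must be consistent and conservative.

**Definition 4** (Polynomial time inductive inference): A *positive presentation* of a language $L$ is a sequence $G_1,G_2,\dots$ whose set of entries is $L$. The class of linear cograph pattern languages is *polynomial time inductively inferable from positive data* if some algorithm satisfies the following, for every pattern $g$ and every positive presentation of $L(g)$.

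1. For every $i$, it computes a pattern $h_i$ from $G_1,\dots,G_i$ in time polynomial in their total size.
2. It is *consistent*: $G_1,\dots,G_i\in L(h_i)$.
3. It is *conservative*: if $G_{i+1}\in L(h_i)$, then $h_{i+1}=h_i$.
4. There is a pattern $h$ with $L(h)=L(g)$ such that $h_i=h$ for all large $i$.

A term $t$ *covers* a set $S\subseteq\mathcal{CG}(\Sigma)$ if $S\subseteq L(t)$. Let $C(S)$ be the set of terms that cover $S$. For a cograph $G$, let $\Gamma(G)$ consist of $\ast$, the labels of $G$, and the symbols $\oplus_m,\otimes_m$ with $2\le m\le|G|$. It has fewer than $3|G|$ elements.

**Lemma 1:** If $G\in L(t)$, then $t$ is a string over $\Gamma(G)$ of length less than $2|G|$. Hence $C(S)$ is finite for every nonempty $S$.

*Proof.* Each occurrence of a symbol of arity $0$ in $t$ contributes at least one vertex to $G$, and a label contributes a vertex with that label. So the parse tree of $t$ has at most $|G|$ leaves, and no arity exceeds $|G|$. Each internal node has at least two children, so there are fewer internal nodes than leaves. □

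Since $\ast\in C(S)$, every nonempty $S\subseteq\mathcal{CG}(\Sigma)$, finite or infinite, has a *least covering term*

$$\mu(S)=\min C(S).$$

The next three theorems are proved in Sects. 4, 5.1 and 5.2, respectively.

**Theorem 1:** Given a pattern $g$ and a cograph $G\in\mathcal{CG}(\Sigma)$, one can decide in polynomial time whether $G\in L(g)$.

**Theorem 2:** Given a nonempty finite set $S\subseteq\mathcal{CG}(\Sigma)$, one can compute $\mu(S)$ in polynomial time.

**Theorem 3:** For every pattern $g$, the language of the term $\mu(L(g))$ is $L(g)$.

They give the main result.

**Theorem 4:** For every nonempty alphabet $\Sigma$, the class of linear cograph pattern languages over $\Sigma$ is polynomial time inductively inferable from positive data.

*Proof.* Let $S_i=\{G_1,\dots,G_i\}$, and let $h_i$ be the pattern denoted by $\mu(S_i)$. Condition 1 is Theorem 2, and condition 2 holds by definition.

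We have $C(S_1)\supseteq C(S_2)\supseteq\cdots$. If $G_{i+1}\in L(h_i)$, the least element of $C(S_i)$ remains in $C(S_{i+1})$, which gives condition 3. The sets $C(S_i)$ are finite, so they eventually equal their intersection $C(L(g))$. From then on $\mu(S_i)=\mu(L(g))$, and Theorem 3 gives condition 4. □

The MINL problem asks, given a nonempty finite $S\subseteq\mathcal{CG}(\Sigma)$, for a pattern whose language is minimal under inclusion among the pattern languages containing $S$. We did not need it above, but the learner solves it as well.

**Corollary 1:** The pattern denoted by $\mu(S)$ is a solution of the MINL problem. Hence this problem is solvable in polynomial time for every alphabet.

*Proof.* Suppose that $S\subseteq L(g)\subseteq L(\mu(S))$. Then $\mu(S)\in C(L(g))\subseteq C(S)$, so $\mu(S)=\mu(L(g))$. By Theorem 3, $L(\mu(S))=L(g)$. □

## 4. Polynomial Time Algorithm for Deciding Membership

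In this section, we reduce membership for a pattern to membership for its components.

**Lemma 2:** Let a pattern $g$ have $\circ$-components $g_1,\dots,g_m$, and let $G\in\mathcal{CG}(\Sigma)$ have $\circ$-components $G_1,\dots,G_r$. Then $G\in L(g)$ if and only if both of the following hold.

- (a) There is an injection $\pi:\{1,\dots,m\}\to\{1,\dots,r\}$ with $G_{\pi(i)}\in L(g_i)$ for all $i$.
- (b) $r=m$, or some $g_i$ is $\ast$.

*Proof.* Suppose that $G=H_1\circ\dots\circ H_m$ with $H_i\in L(g_i)$. By (F1), the $G_j$ are distributed among the $H_i$. Each $H_i$ receives at least one, and by Proposition 1 it receives exactly one unless $g_i=\ast$. This gives (b), and choosing one component from each $H_i$ gives (a).

Conversely, put $H_i=G_{\pi(i)}$. If some components of $G$ are unused, attach them by $\circ$ to one $H_i$ with $g_i=\ast$. Then $G\in L(g)$ by (1). □

*Proof of Theorem 1.* If $|g|=1$, accept exactly when $g=\ast$ or $g=G$. Otherwise choose $\circ$ so that $g$ has $m\ge2$ $\circ$-components. Decide recursively, for all $i$ and $j$, whether $G_j\in L(g_i)$. Then check (b) directly, and check (a) by one maximum bipartite matching computation.

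Apart from its recursive calls, each call takes polynomial time. The total number of calls is at most $(2|g|-1)|G|$. This is clear for $|g|=1$, and otherwise follows by induction from

$$1+\sum_{i,j}(2|g_i|-1)|G_j|=1+(2|g|-m)|G|\le(2|g|-1)|G|.\qquad\square$$

## 5. Polynomial Time Algorithm for Finding the Least Covering Term

### 5.1 Computing the Least Covering Term

A prefix $w$ of a term has a number $d$ of missing arguments. We have $d=1$ for the empty prefix, and appending a symbol of arity $m$ adds $m-1$ to $d$. The terms beginning with $w$ are exactly the strings $wu_1\cdots u_d$, where $u_1,\dots,u_d$ are terms.

Let $\langle w\rangle$ be the term in which all the $u_i$ are $\ast$. By (1), its language contains the language of every term beginning with $w$. Therefore

$$\text{some term beginning with }w\text{ covers }S\iff\langle w\rangle\text{ covers }S.\tag{2}$$

**Algorithm 1** LEAST-TERM$(S)$

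```
Input:  a nonempty finite set S of cographs
Output: μ(S)
1: choose G in S with the fewest vertices;  w := the empty string
2: while w is not a term do
3:     σ := the least symbol in Γ(G) such that ⟨wσ⟩ covers S
4:     w := wσ
5: return w
```

*Proof of Theorem 2.* Suppose that $w$ is a proper prefix of $\mu(S)$. By (2) and Lemma 1, line 3 finds the least symbol that follows $w$ in any covering term. This is the next symbol of $\mu(S)$. Hence the algorithm returns $\mu(S)$.

Let $n=|G|$. There are fewer than $2n$ iterations, and each tries fewer than $3n$ symbols. So the algorithm makes at most $6n^2|S|$ membership tests. Each tested term has length $O(n)$, since it arises from the covering term $\langle w\rangle$ by replacing one $\ast$ with at most $n+1$ symbols. By Theorem 1, the running time is polynomial. □

### 5.2 The Least Covering Term of a Pattern Language

*Proof of Theorem 3.* Let $t=\mu(L(g))$. We use induction on $|g|$. If $|g|=1$, then $L(g)$ contains a one-vertex graph, so every covering term is a label or $\ast$. Thus $t=a$ if $g=a\in\Sigma$, and $t=\ast$ if $g=\ast$.

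If $|g|\geq 2$, choose $\circ$ so that $g$ has $\circ$-components $g_1,\dots,g_m$ with $m\ge2$. Put $s_j=\mu(L(g_j))$, and number the components so that $s_1\le\dots\le s_m$. By induction $L(s_j)=L(g_j)$, so by (1) the term $s=\circ_m s_1\cdots s_m$ has language $L(g)$. Hence $t\le s$, and it suffices to derive a contradiction from $t<s$.

*The shape of $t$.* Replacing each $\ast$ of $g$ by a label gives a member of $L(g)\subseteq L(t)$ with exactly $m$ $\circ$-components. So $t$ begins neither with a label nor with a symbol of the other operation, since all its instances would then be $\circ$-connected. Nor does it begin with $\circ_r$ for $r>m$, by (F1). This excludes every symbol below $\circ_m$. As $t<s$, we get $t=\circ_m t_1\cdots t_m$, and for some $k$,

$$t_i=s_i\quad(i<k),\qquad t_k<s_k .$$

Let $I=\{j\mid L(g_j)\subseteq L(t_k)\}$. If $j\in I$, the minimality of $s_j$ gives $s_j\le t_k<s_k$, so $j<k$ and $L(t_j)=L(g_j)$. Thus

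$$k\notin I,\qquad\text{and}\qquad L(t_i)\subseteq L(t_k)\ \text{ for all }i\in I\cup\{k\}.\tag{3}$$

*A test graph.* For each $j$, choose a $\circ$-connected $G_j\in L(g_j)$, in such a way that $G_j\notin L(t_k)$ whenever $j\notin I$. If $g_j\ne\ast$, this is possible by the definition of $I$ and Proposition 1. If $g_j=\ast$, note that $t_k\ne\ast$ because $t_k<s_k$. We then take a $\circ$-connected two-vertex graph if $t_k$ is a label, and a one-vertex graph otherwise.

*Counting.* The graph $G_1\circ\dots\circ G_m$ lies in $L(g)\subseteq L(t)$. By (1), it equals $H_1\circ\dots\circ H_m$ for some $H_i\in L(t_i)$. It has only $m$ $\circ$-components, so by (F1) the list $H_1,\dots,H_m$ is a permutation of $G_1,\dots,G_m$. By construction, at most $|I|$ of the $G_j$ lie in $L(t_k)$. By (3), at least $|I|+1$ of the $H_i$ do. This is a contradiction. □

The proof of Theorem 4 is now complete.

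## 6. Conclusion and Future Work

We have shown that choosing the least covering term identifies every linear cograph pattern language from positive data, over any alphabet. The learner is consistent and conservative, and has polynomial update time. Algorithm 1 makes $O(n^2|S|)$ membership tests, the same order as the MINL algorithm of [11]. We have not optimized the cost of a single test, for which [11] gives a sharper bound.

The argument of [11] converts an inclusion of languages into a substitution of patterns for variables. Such a conversion is not always possible over a finite alphabet. For $\Sigma=\{a\}$, let

$$p_1=\ast\otimes(a\oplus a),\qquad p_2=\ast\otimes(a\oplus\ast\oplus\ast),\qquad p_3=\ast\otimes(a\oplus(\ast\otimes\ast)),$$

$$q=a\otimes(a\oplus\ast),\qquad A=(a\oplus a)\otimes(a\oplus a\oplus a)\otimes(a\oplus(a\otimes a)).$$

The graph $A$ lies in all three $L(p_i)$. Each instance of $q$ lies in at least one of them, since the substituted cograph is a vertex, a union or a join. Hence $L(A\oplus A\oplus q)\subseteq L(p_1\oplus p_2\oplus p_3)$. A substitution witnessing this inclusion would turn some $p_i$ into $q$, and so give $L(q)\subseteq L(p_i)$. But $a\otimes(a\oplus a\oplus a)\notin L(p_1)$, and $a\otimes(a\oplus a)$ is too small to lie in $L(p_2)$ or $L(p_3)$.

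Our proof avoids deciding inclusion, and we leave its complexity over finite alphabets as a question. It is also natural to ask whether a lexicographic order can remove the infinite alphabet assumption for the unordered tree patterns of [10].

## References

[1] A.V. Aho, J.E. Hopcroft, and J.D. Ullman, The Design and Analysis of Computer Algorithms, Addison-Wesley, 1974.

[2] D. Angluin, "Inductive Inference of Formal Languages from Positive Data," Information and Control, vol.45, no.2, pp.117–135, 1980.

[3] D.G. Corneil, H. Lerchs, and L. Stewart Burlingham, "Complement Reducible Graphs," Discrete Applied Mathematics, vol.3, no.3, pp.163–174, 1981.

[4] E.M. Gold, "Language Identification in the Limit," Information and Control, vol.10, no.5, pp.447–474, 1967.

[5] J.E. Hopcroft and R.M. Karp, "An $n^{5/2}$ Algorithm for Maximum Matchings in Bipartite Graphs," SIAM Journal on Computing, vol.2, no.4, pp.225–231, 1973.

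[6] D.W. Matula, "Subtree Isomorphism in $O(n^{5/2})$," Annals of Discrete Mathematics, vol.2, pp.91–106, 1978.

[7] M.L. Schmid, "Extending Shinohara's Algorithm for Computing Descriptive (Angluin-Style) Patterns to Subsequence Patterns," arXiv:2206.13918, 2022.

[8] T. Shinohara, "Polynomial Time Inference of Extended Regular Pattern Languages," RIMS Symposia on Software Science and Engineering, LNCS, vol.147, pp.115–127, 1982.

[9] T. Shinohara, "Polynomial Time Inference of Pattern Languages and Its Application," Proc. 7th IBM Symposium on Mathematical Foundations of Computer Science, pp.191–209, 1982.

[10] T. Shoudai, T. Uchida, and T. Miyahara, "Polynomial Time Algorithms for Finding Unordered Tree Patterns with Internal Variables," Proc. FCT 2001, LNCS, vol.2138, pp.335–346, 2001.

[11] T. Shoudai, Y. Yoshimura, Y. Suzuki, T. Uchida, and T. Miyahara, "Polynomial Time Learnability of Graph Pattern Languages Defined by Cographs," IEICE Trans. Inf. & Syst., vol.E101-D, no.3, 2018. DOI: 10.1587/transinf.2017FCP0005.

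[12] S. Staworko and P. Wieczorek, "Learning XML Twig Queries," arXiv:1106.3725, 2011.

[13] Y. Yoshimura, T. Shoudai, Y. Suzuki, T. Uchida, and T. Miyahara, "Polynomial Time Inductive Inference of Cograph Pattern Languages from Positive Data," Proc. ILP 2011, LNAI, vol.7207, pp.389–404, 2012.
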